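# LONG PATHS TO STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eaves' algorithm for a stationary point of an affine function on a polyhedron lets the user select a starting point and a system of auxiliary constraints. We construct a nonconvex quadratic program on the $n$-simplex with exactly one stationary point, on which a run from a uniformly random start needs, with overwhelming probability, $2^{\Omega(\sqrt n)}$ iterations for every selection of the constraints. We also determine how warm a start must be. For a quadratic program on a polytope with a unique global minimizer, one iteration suffices, with constraints that depend on the minimizer, from every point of the polytope shrunk by $1/2$ about the minimizer. The constant $1/2$ is best possible. For general affine functions with a unique stationary point the corresponding constant is $0$.

## 1. INTRODUCTION

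Let $\mathcal X=\{x: Ax\le a\}$ be a polytope in $R^n$ and let $f(x)=Cx+c$. A point $x^*$ of $\mathcal X$ is *stationary* for $(f,\mathcal X)$ if $f(x^*)\cdot(x-x^*)\ge0$ for every $x$ in $\mathcal X$. When $C$ is symmetric these are the Kuhn–Tucker points of $\varphi(x)=\frac12x\cdot Cx+c\cdot x$ on $\mathcal X$.

The algorithm of Eaves [5], an adaptation of Lemke's [10], begins with three selections. They are a point $x^0$ of $\mathcal X$, constraints $Bx\le b$ that cut $\mathcal X$ down to $\{x^0\}$, and an initial basis $\beta$. With $e=(1,\dots,1)$, put
$$\mathcal X_\theta=\{x\in\mathcal X: Bx\le b+\theta e\},\qquad\theta\ge0 .$$
The algorithm traces a path of stationary points of the problems $(f,\mathcal X_\theta)$, at most one linear piece per iteration. Since $\mathcal X$ is bounded, the path arrives at a stationary point of $(f,\mathcal X)$.

The matrix $B$ may have any number of rows, and $x^0$ may be a good estimate of a solution. We ask how much this freedom can achieve. Define $N(x^0)$ to be the least number of iterations, **over all selections of $(B,b)$ and $\beta$**, after which the path has met a stationary point of $(f,\mathcal X)$. The selection is free of charge and may use knowledge of the solutions. We count a single run, without restarts.

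Let $\Delta=\{x\in R^n:x\ge0,\ e\cdot x\le1\}$. Our principal result is the following.

**Theorem 1:** There is a constant $\alpha>0$ with the following property. For all integers $k\ge1$ and $n\ge k^2/\alpha$ there is an $f$, with $C$ symmetric, such that $(f,\Delta)$ has exactly one stationary point and
$$N(x^0)\ge2^{k-1}$$
for the barycenter of $\Delta$, and for all $x^0$ outside a fraction at most $2^{-\alpha n/k}$ of the volume of $\Delta$. ☒

Taking $k$ of order $\sqrt n$ gives $2^{\Omega(\sqrt n)}$ iterations from a random start. In dimension $n=8k+3$ the same construction gives $2^{(n-11)/8}$ iterations from a vertex and from a nonempty open set of starts.

Some starting points must be excepted, as the next theorem shows. It is elementary, and its selection of $(B,b)$ uses the solution.

**Theorem 2:** If $C$ is positive definite, not necessarily symmetric, then $N\le1$ on $\mathcal X$. If $C$ is symmetric and $\varphi$ has a unique global minimizer $x^*$ on $\mathcal X$, then $N\le1$ on $x^*+\frac12(\mathcal X-x^*)$. ☒

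Thus the exceptional fraction in Theorem 1 cannot be made less than $2^{-n}$. Nor can the barycenter of the simplex be replaced by the center of a cube. The third theorem shows that neither the constant $1/2$ nor the symmetry can be relaxed.

**Theorem 3:** Fix $\eta>0$. There is an $\alpha>0$ such that for all integers $k\ge1$ and $n\ge k^2/\alpha$ the following problems $(f,\Delta)$ exist.

(a) $C$ is symmetric and the origin is the only local minimizer of $\varphi$, though not the only stationary point. For each $\rho$ in $[\frac12+\eta,1]$ we have $N\ge2^{k-1}$ outside a fraction at most $2^{-\alpha n/k}$ of the volume of $\rho\Delta$.

(b) $C$ is not symmetric and the origin is the only stationary point. The same conclusion holds for each $\rho$ in $(0,1]$. ☒

**Corollary:** Consider three classes of problems on polytopes: $C$ positive definite with stationary point $x^*$; $C$ symmetric with a unique global minimizer $x^*$; and $C$ arbitrary with a unique stationary point $x^*$. The largest $\rho$ in $[0,1]$ for which $N$ is bounded on $x^*+\rho(\mathcal X-x^*)$, throughout the class, by a polynomial in the dimensions of $A$ is $1$, $1/2$, and $0$, respectively. ☒

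The examples have integer data of magnitude $O(k^2)$, for fixed $\eta$. The lower bounds apply to every piecewise linear homotopy through subsets of $\mathcal X$ that contain $x^0$, and to every convex regularization centered at $x^0$. For curved paths they become bounds on length.

Exponential examples for Lemke's algorithm with a fixed covering vector are due to Murty [12] and Fathi [6]. For other fixed homotopies see Gärtner, Jaggi and Maria [8] and Goldberg, Papadimitriou and Savani [9]. Closer to our question are bounds that hold for all choices within a method. These cover all dropped labels in Morris [11] and Savani and von Stengel [13], all shadows in Black [3] and Black and Xue [4], all self-concordant barriers in Allamigeon, Gaubert and Vandame [1], and all active-set pivot rules in Bach, Disser, Huiberts and Mosis [2]. None of those methods lets the user add constraints, and Lemma 3 below shows that $N\le1$ for every linear or convex quadratic program. We know of no earlier superpolynomial bound on $N$. Two devices are borrowed. The quadratic gate (2) is a one-sided form of a gate of Fearnley, Goldberg, Hollender and Savani [7], and we count the oscillations of an iterated tent map as in Telgarsky [14].

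## 2. CONSTRUCTION

We use one property of the algorithm. Each $\mathcal X_\theta$ contains $x^0$, so each point $x$ of the path satisfies
$$f(x)\cdot(x-x^0)\le0. \tag{1}$$
Call a continuous path in $\mathcal X$ *anchored* if it begins at $x^0$, ends at a stationary point of $(f,\mathcal X)$, and satisfies (1) throughout. Then $N(x^0)$ is at least the least number of pieces of a piecewise linear anchored path.

Inequality (1) holds for stationary points on any set containing $x^0$. It also holds for stationary points of $(f+\lambda\nabla D,\mathcal X)$, where $\lambda\ge0$ and $D$ is a differentiable convex function minimized on $\mathcal X$ at $x^0$, because $\nabla D(x)\cdot(x-x^0)\ge0$.

The plan is to find a problem in three variables in which (1) forces a certain ratio to cross an interval. We then attach variables that oscillate $2^{k-1}$ times during the crossing. Write
$$\xi=(u,p,q),\qquad t=p+q,\qquad s=u+p+q,\qquad T=\{\xi\ge0:s\le1\}.$$
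For an affine $g:R^3\to R^3$ put $Q_r(\xi)=g(\xi)\cdot(\xi-(r,0,0))$.

**Step One** is to select $g$, a set $I\subset(0,1]$, and a number $\sigma$ in $(0,1]$ such that the following hold for each $r$ in $I$.

(F1) On $T$, each component of $g$ has absolute value at most $(s+r)/\sigma$.

(F2) Suppose a continuous path in $T$ begins at a point with $u=r$ and $t\le\sigma r$, ends at a stationary point of $(g,T)$, and satisfies $Q_r\le\sigma(s+r)^2$ throughout. Then it has a subpath on which $t\ge\sigma(s+r)$, with $q\le0.3\,t$ at the beginning and $q\ge0.45\,t$ at the end. ☒

Section 4 gives three such selections, none depending on $k$ or $n$. Put
$$\gamma=\sigma^3/1800,\qquad\nu=\gamma\sigma/10 .$$

For $z,z'\ge0$ and real $\pi$, with $\pi^\pm=\max(\pm\pi,0)$, define the *gate*
$$
\begin{aligned}
G(z,z';\pi)&=(z-z'-\pi)^2+2zz'\\
&=(z-\pi^+)^2+(z'-\pi^-)^2+2z\pi^-+2z'\pi^+ .
\end{aligned}\tag{2}
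$$
It is nonnegative and vanishes exactly when $(z,z')=(\pi^+,\pi^-)$. We call $\pi$ its *input* and $z-z'-\pi$ its *residual*.

**Step Two** is to introduce $4k$ nonnegative variables $y=(z_i,z_i',h_i,h_i')_{i=1}^k$ and, with $h_0=4q$, the quadratic form
$$P(\xi,y)=\sum_{i=1}^k\Big[G(z_i,z_i';\,h_{i-1}-2t)+G(h_i,h_i';\,4t-4z_i-4z_i')\Big].\tag{3}$$
☒

For each $\xi$ in $T$ exactly one $y\ge0$ has $P=0$. We denote it by $y(\xi)$. For any $y\ge0$, the second line of (2) and the Cauchy–Schwarz inequality give
$$\Big|h_i-\big(4t-4|h_{i-1}-2t|\big)^+\Big|\le\sqrt{1+16+16}\,\sqrt P\le6\sqrt P. \tag{4}$$

**Step Three** is to form the problem $(F,Z)$, where
$$Z=\{(\xi,y):\xi\in T,\ y\ge0,\ e\cdot y\le100kt\},\qquad F(\xi,y)=\nabla P(\xi,y)+\gamma\,(g(\xi),0).$$
☒

**Step Four** is to pass to the simplex, for any $n\ge8k+3$. Let $L$ be a matrix with $n$ columns, of which $8k+2$ are
$$(0,1,0,y)\quad\text{and}\quad(0,0,1,y),$$
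where $y$ is zero or $100k$ times a unit vector. The other $\ell=n-8k-2$ columns all equal $(1,0,0,0)$. Put $f(x)=L^TF(Lx)$. ☒

We have $L\Delta=Z$ and $f(x)\cdot(x'-x)=F(Lx)\cdot(Lx'-Lx)$. Hence $x$ is stationary if and only if $Lx$ is, and $L$ carries anchored paths to anchored paths. We regard $u,t,h_i$, and so on, as linear functions of $x$. A point of $Z$ with $u=p=0$ has just one preimage in $\Delta$, because the columns $(0,0,1,y)$ are linearly independent.

If $g$ is a gradient then $C$ is symmetric. If $g$ and $\sigma$ are rational, then multiplying $f$ by a positive constant independent of $k$ and $n$ makes the data integers of magnitude $O(k^2)$.

The next two lemmas are proved in Appendices 1 and 2.

**Lemma 1:** If $(\xi,y)$ is stationary for $(F,Z)$, then $\xi$ is stationary for $(g,T)$ and $y=y(\xi)$. ☒

**Lemma 2:** Let $\zeta=(\xi,y)$ and $\zeta^0=(\xi^0,y^0)$ lie in $Z$, and put $m=100kt^0$. Then
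$$\nabla P(\zeta)\cdot(\zeta-\zeta^0)\ge P(\zeta)-8mt-361m^2 .$$
☒

**Proposition:** Suppose $x^0$ in $\Delta$ satisfies
$$u^0\in I,\qquad100kt^0\le\nu u^0. \tag{5}$$
Then every piecewise linear anchored path from $x^0$ has at least $2^{k-1}$ pieces. Every anchored path from $x^0$ has $1$-norm length at least $\sigma u^02^k/(100k)$.

**Proof:** Put $r=u^0$, $m=100kt^0$, and $S=s+r$. By (F1),
$$g(\xi)\cdot(\xi-\xi^0)\ge Q_r-t^0S/\sigma .$$
We have $t^0\le m\le\nu S$, $t\le S$, $\gamma\le\sigma$, and $361\nu\le1$. So (1) and Lemma 2 give, along the path,
$$P+\gamma Q_r\le8mt+361m^2+\gamma t^0S/\sigma\le10\nu S^2=\gamma\sigma S^2. \tag{6}$$
In particular $Q_r\le\sigma S^2$. Also $t^0\le\sigma r$, and by Lemma 1 the final $\xi$ is stationary for $(g,T)$. Thus (F2) applies, and we restrict attention to the subpath it provides.

By (F1) we have $|Q_r|\le S^2/\sigma$. On the subpath, therefore, (6) gives
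$$P\le2\gamma S^2/\sigma=\sigma^2S^2/900\le t^2/900 .$$
Put $H_i=h_i/t$ and $\Phi(H)=(4-4|H-2|)^+$. By (4),
$$|H_i-\Phi(H_{i-1})|\le1/5,\qquad i=1,\dots,k .$$

The function $H_0=4q/t$ takes the values $1.2$ and $1.8$, at which $\Phi$ equals $0.8$ and $3.2$. Hence $H_1$ makes a *swing*, by which we mean a passage, in either direction, between a value at most $1$ and a value at least $3$.

At both ends of a swing of $H_{i-1}$ we have $H_i\le1/5$. Somewhere between them $H_{i-1}=2$, and there $H_i\ge19/5$. So each swing of $H_{i-1}$ divides into two swings of $H_i$. It follows that $H_k$ makes $2^{k-1}$ consecutive swings in alternating directions.

On a linear piece, $H_k$ is a ratio of affine functions with positive denominator, and so is monotone. Hence there are at least $2^{k-1}$ pieces. Finally, in each swing $h_k-2t$ changes by at least $2\sigma r$. As a linear function of $x$ it has coefficients at most $100k$ in absolute value, and the bound on length follows. ☒

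## 3. SELECTING $x^0$, $(B,b)$, $\beta$

We first show that a random $x^0$ is covered by the Proposition. We then give the selections that prove Theorem 2.

**Selecting $x^0$ at random:** Put $\alpha=\nu/8800$ and $\varepsilon=\nu/(100k)$, and let $n\ge k^2/\alpha$. Then $\ell\ge n/2$, and
$$\varepsilon\ell/2\ge22\alpha n/k,\qquad8k+3\le11k\le11\alpha n/k. \tag{7}$$
A uniform point of $\rho\Delta$ can be written
$$x^0=\rho\,(E_1,\dots,E_n)/(E_0+\dots+E_n),$$
where the $E_j$ are independent exponential variables of mean $1$. Let $Y$ be the sum of the $\ell$ variables that belong to the columns $(1,0,0,0)$, and let $Y'$ be the sum of the other $8k+3$. If $Y'\le\varepsilon Y$, then
$$100kt^0\le\nu u^0,\qquad(1-\nu)\rho\le u^0\le\rho. \tag{8}$$
By Markov's inequality, (7), and the bound $1+x\ge2^x$ on $[0,1]$,
$$\Pr(Y'>\varepsilon Y)\le\mathrm E\exp\frac{Y'-\varepsilon Y}{2}=2^{8k+3}(1+\varepsilon/2)^{-\ell}\le2^{8k+3-\varepsilon\ell/2}\le2^{-\alpha n/k}.$$
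So (8) holds outside a fraction at most $2^{-\alpha n/k}$ of $\rho\Delta$. It also holds at the barycenter, where all the $E_j$ are equal, since $8k+3\le\varepsilon\ell$. ☒

**Selecting $(B,b)$ and $\beta$:** We recall how the algorithm of [5] begins. The set $\beta$ indexes $n$ linearly independent rows of $A$ and $B$ that are tight at $x^0$ and whose cone contains $-f(x^0)$. The first iteration raises $\theta$ from zero. It keeps these rows tight in $\mathcal X_\theta$ and expresses $-f(x)$ as a combination of them, until a multiplier or the slack of another row would become negative. The lexicographic perturbation adds positive infinitesimals to these multipliers and slacks, so it cannot end the iteration sooner.

**Lemma 3:** If $x^*$ is stationary for $(f,\mathcal X)$, $x^0$ is in $\mathcal X$, and $f(x^0)\cdot(x^*-x^0)<0$, then $N(x^0)\le1$.

**Proof:** Put $d=x^*-x^0$. We construct a basis $W$ of $R^n$ whose cone contains $-f(x^0)$ and $-f(x^*)$. Each member of $W$ will be either a row of $A$ that is tight at both $x^0$ and $x^*$, or a *new* vector $w$ with $w\cdot d=1$.

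Begin with the new vector $f(x^0)/(f(x^0)\cdot d)$. By stationarity $f(x^*)\cdot d\le0$. If this number is negative, include $f(x^*)/(f(x^*)\cdot d)$, which either equals the first vector or is independent of it. If it is zero, write $-f(x^*)$ as a positive combination of a possibly empty set of independent rows $A_j$ tight at $x^*$, and include those rows. Each $A_j\cdot d$ is nonnegative and a positive combination of these numbers vanishes, so each is zero. The rows are therefore tight at $x^0$, and the first vector is not in their span. In either case complete $W$ with new vectors, which is possible because $\{w:w\cdot d=1\}$ spans $R^n$.

Let the rows of $B$ be the new vectors in $W$ together with $-\sum_{w\in W}w$, and put $b=Bx^0$. Then $x^0$ is the only solution of $Ax\le a$, $Bx\le b$. Let $\beta$ index $W$.

For $0\le\theta\le1$ the point $x^0+\theta d$ lies in $\mathcal X_\theta$, and the rows of $W$ are tight there. Moreover
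$$-f(x^0+\theta d)=-(1-\theta)f(x^0)-\theta f(x^*)$$
lies in the cone of $W$. So the first iteration continues at least to $\theta=1$, where it meets $x^*$. ☒

To prove Theorem 2 we may assume $x^0\ne x^*$. If $C$ is positive definite and $x^*$ is the stationary point, then
$$f(x^0)\cdot d=f(x^*)\cdot d-d\cdot Cd<0 .$$
In the symmetric case $x^0$ is the midpoint of $x^*$ and some other point $x$ of $\mathcal X$. Since $\varphi$ is quadratic,
$$-2f(x^0)\cdot d=f(x^0)\cdot(x-x^*)=\varphi(x)-\varphi(x^*)>0 .$$
In both cases Lemma 3 applies. ☒

## 4. EXAMPLES

It remains to execute Step One. Put $v=1-s$, and assign to $u,p,q,v$ the *costs* $g_u,g_p,g_q,0$. A point of $T$ is stationary exactly when each positive one of these four coordinates has least cost. Adding a common quantity to the four costs does not affect this test.

### Example 1, for Theorem 1

Let $g$ be the gradient of $q(1-t)-(t+q)/20$, that is,
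$$g=\Big(0,\ \ -q-\tfrac1{20},\ \ 1-t-q-\tfrac1{10}\Big).$$
Take $I=[\frac12,1]$ and $\sigma=1/320$. The components of $g$ are at most $2$ in absolute value, so (F1) holds.

Since $g_p<0$, a stationary point has $u=v=0$. Then $t=1$ and $g_q<g_p$, so $p=0$. Thus $(0,0,1)$ is the only stationary point.

We have
$$Q_r=q(1-2t)-(t+q)/20 .$$
A path as in (F2) begins with $t<1/4$ and ends with $q=t=1$. Take the subpath from the last time at which $t=1/4$. On it $t\ge1/4\ge\sigma(s+r)$. At its beginning
$$q/2-1/40\le Q_r\le4\sigma=1/80,$$
so $q\le3/40=0.3\,t$. This proves (F2).

By Lemma 1 and the remark on preimages after Step Four, $(f,\Delta)$ has at most one stationary point. It has one because $\varphi$ attains its minimum. For $\rho=1$, condition (8) implies (5), and Theorem 1 follows from the Proposition. When $n=8k+3$, condition (5) holds at the vertex $u=1$ and at all nearby points of $\Delta$, which gives the statement made after the theorem. ☒

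### Example 2, for Theorem 3(a)

It suffices to treat $\rho\ge\frac12+2\eta$ for rational $\eta$ in $(0,\frac14]$. Take $I=[\frac12+\eta,1]$, $\kappa=\eta^2/12$, and $\sigma=\eta^2/100$. Let $g$ be the gradient in $(u,p,q)$ of
$$\psi=uv+400(pv+qu)+\kappa(3u+2p+q).$$
Up to a common term, the costs are
$$\psi_u=v+400q+3\kappa,\quad\psi_p=400v+2\kappa,\quad\psi_q=400u+\kappa,\quad\psi_v=u+400p .$$
They lie in $[0,402]$ and $\sigma\le1/1600$, so (F1) holds.

Fix $r$ in $I$. Put $\omega=r-\frac12$ and $\delta=u-v-\omega$, so that $\omega\ge\eta$ and $-\frac32\le\delta\le1$. Define the closed sets
$$U=\{t\le\tfrac1{20},\ \delta\le0\},\qquad\Omega=\{t\ge\tfrac1{20},\ q\ge0.45\,t\}.$$

*Every stationary point lies in $U\cup\Omega$.* If $u=0$, then $\psi_q<\psi_p$ gives $p=0$, and then $\psi_v<\psi_q$ gives $q=0$. The point is the origin, which is in $U$.

If $u>0$, then $\psi_u\le\psi_p$ gives $v>0$. Hence $\psi_u=\psi_v$, that is,
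$$400(p-q)=v-u+3\kappa. \tag{9}$$
When $t=0$ this gives $u-v=3\kappa<\omega$. The resulting point is indeed stationary, and it is in $U$.

Suppose $t>0$. We claim that $p>q$. This is clear if $q=0$. If $q>0$, then $\psi_q\le\psi_p$ gives $400(u-v)\le\kappa$, and (9) proves the claim. In particular $p>0$, so $\psi_p\le\psi_q$ and $\psi_p=\psi_u$. The first relation gives $v<u$, whence $p-q\le\kappa$ by (9). The second gives $399v=400q+\kappa$, whence $v\le t+\kappa$. Also $u\le v+3\kappa$ by (9). Therefore $1=u+v+t\le3t+5\kappa$. It follows that $t\ge1/4$ and $p-q\le t/10$, so the point is in $\Omega$.

*Verification of* (F2). Substituting $2u=1-t+\omega+\delta$ and $2v=1-t-\omega-\delta$ gives
$$Q_r=400\Big[t\big(\tfrac12-t\big)-\delta(p-q)\Big]+\frac{\omega^2-\delta^2-t(1-t)}2+\kappa(3u+2p+q-3r).$$
The last term is at least $-\eta^2/4$. Along a path as in (F2) we have $Q_r\le4\sigma=\eta^2/25$. We draw three conclusions about points of the path.

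(i) None has $\delta=0$ and $t\le1/20$, since there $Q_r\ge\eta^2/4$.

(ii) If $t=1/20$ and $\delta<0$, then $q>p$. Indeed, whenever $t=1/20$,
$$400\,\delta(p-q)\ge9-\frac{\delta^2}2-\frac1{40}-\frac{\eta^2}4-\frac{\eta^2}{25}>8.9-\frac{\delta^2}2>0 .$$

(iii) If $t=1/20$ and $\delta\ge0$, then $q\le0.3\,t$. Here $\delta\le1$, so the same inequality gives $p-q>1/50=0.4\,t$.

The path begins with $t<1/20$ and $\delta\ge\omega$, so it begins outside $U\cup\Omega$. Let $\tau_1$ be the first time at which it meets $U\cup\Omega$. If it is then in $U$, conclusion (i) forces $t=1/20$ and $\delta<0$, and (ii) places it in $\Omega$. So in any case it is in $\Omega$ at $\tau_1$.

Let $\tau_0$ be the supremum of the earlier times at which $t<1/20$. At those times $\delta>0$, so (iii) applies at $\tau_0$. On $[\tau_0,\tau_1]$ we have $t\ge1/20\ge\sigma(s+r)$. This proves (F2).

*Conclusion.* Here $\varphi=P+\gamma\psi$, which is zero at the origin and positive elsewhere on $\Delta$. By Lemma 1 and the analysis above, any other stationary point has $u>0$ and $v>0$. It can then be moved both ways along a coordinate $x_j$ whose column in $L$ is $(1,0,0,0)$. Since $\varphi$ is strictly concave in $x_j$, the point is not a local minimizer. Finally $\nu\le\eta$, so (8) implies (5) when $\rho\ge\frac12+2\eta$, and the Proposition applies. ☒

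### Example 3, for Theorem 3(b)

Take $I=(0,1]$, $\sigma=1/40$, and
$$g_u=q-2u-2p,\qquad g_p=g_u-u,\qquad g_q=g_u-p+40u .$$
Each component is at most $38s$ in absolute value, so (F1) holds.

If $u>0$ then $g_p<g_u$. If $u=0<p$ then $g_q<g_p$. If $u=p=0<q$ then $g_q>0$. Hence the origin is the only stationary point of $(g,T)$. By Lemma 1 the same is true of $(f,\Delta)$.

We have
$$Q_r=g_u\,(s-r)-p(u+q)+40uq,\qquad p(u+q)\le s^2/4 .$$
Let $\Omega=\{t\ge u,\ q\ge p\}$. A path as in (F2) begins with $s\ge r$ and $t<u$, and it ends in $\Omega$. Let $\tau_1$ be the first time at which it meets $\Omega$.

Outside $\Omega$ either $t<u$ or $q<p$, and in both cases $g_u\le-s/2$. At a point outside $\Omega$ with $s=r/2$, therefore,
$$Q_r\ge r^2/8-r^2/16>\sigma(s+r)^2 .$$
So the path has $s\ge r/2$ up to time $\tau_1$.

Let $\tau_0$ be the last time not after $\tau_1$ at which $t=u$. On $[\tau_0,\tau_1]$ we have $t\ge s/2\ge(s+r)/6$. At $\tau_0$ we have $s=2t$, $|s-r|\le2t$, and $|g_u|\le4t$, so
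$$40tq\le36\sigma t^2+8t^2+t^2\le10t^2 .$$
Thus $q\le t/4$ at $\tau_0$, while $q\ge t/2$ at $\tau_1$. This proves (F2). Since (8) implies (5) for every $\rho$ in $(0,1]$, the Proposition completes the proof. ☒

The Corollary follows from Theorem 2 and from Theorem 3 with $k=\lfloor\sqrt{\alpha n}\rfloor$. We have not determined whether $\sqrt n$ can be raised to $n$ in the exponent for random starts. Nor have we determined the largest $\rho$ for the narrower class of symmetric problems with only one stationary point.

## APPENDIX 1: NO NEW STATIONARY POINTS

We first record bounds that are used in both appendices. Let $\xi\ge0$ and $y\ge0$. Let $\epsilon_i$ be the square root of the $i$th bracket in (3), and put $\epsilon_0=0$.

By (2), $0\le h_i\le4t+\epsilon_i$, and this also holds for $i=0$. Hence $|h_{i-1}-2t|\le2t+\epsilon_{i-1}$, and (2) gives
$$z_i+z_i'\le2t+\epsilon_{i-1}+2\epsilon_i .$$
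The input of the next gate is then at most $4t+4\epsilon_{i-1}+8\epsilon_i$ in absolute value, so
$$h_i+h_i'\le4t+4\epsilon_{i-1}+10\epsilon_i .$$
Since $\sum\epsilon_i^2=P$, we obtain
$$\max_jy_j\le4t+14\sqrt P,\qquad e\cdot y\le6kt+17\sqrt{kP}. \tag{10}$$

Let $R(\xi,y)$ be the vector of the $2k$ residuals. It is linear in $(\xi,y)$. In the Euclidean norm,
$$P=|R|^2+2\sum_i(z_iz_i'+h_ih_i'),\qquad|R(\xi,0)|\le\sqrt{20k}\;t,\qquad|R(0,y)|\le\sqrt{17}\;e\cdot y. \tag{11}$$
The second statement holds because, at $y=0$, the two residuals in each bracket are at most $2t$ and $4t$ in absolute value. The third holds because each $y_j$ occurs in at most two residuals, with coefficients at most $1$ and $4$ in absolute value.

**Proof of Lemma 1:** Let $(\xi,y)$ be stationary. If $t=0$, then $y=0=y(\xi)$ and $\nabla P=0$. Comparison with the points $(\xi',0)$ of $Z$ shows that $\xi$ is stationary for $(g,T)$.

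Suppose $t>0$. Comparison with $(\xi,0)$ gives
$$0\ge y\cdot\nabla_yP=2P-2R(\xi,y)\cdot R(\xi,0).$$
By (11), $\sqrt P\le\sqrt{20k}\,t$. By (10),
$$e\cdot y\le(6+17\sqrt{20})\,kt<100kt .$$
The constraint on $e\cdot y$ is therefore slack. So $\nabla_yP$ is nonnegative and complementary to $y$.

Order the gates as they occur in (3). The two variables of a gate occur only in that gate and in the input of the next. Also
$$\frac{\partial G}{\partial z}=2(z-\pi),\qquad\frac{\partial G}{\partial z'}=2(z'+\pi),\qquad\frac{\partial G}{\partial\pi}=-2(z-z'-\pi).$$
For the last gate, complementarity gives $(z,z')=(\pi^+,\pi^-)$. Its residual is then zero, so it contributes nothing to the derivatives in the variables of the preceding gate. By backward induction every gate vanishes, and $y=y(\xi)$.

Now $R=0$, and so $\nabla_\xi P=0$ by (11). Because the constraint on $e\cdot y$ is slack, we may move $\xi$ a little toward any point of $T$ while holding $y$ fixed. Hence $\xi$ is stationary for $(g,T)$. ☒

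## APPENDIX 2: INFLUENCE OF THE STARTING POINT

**Proof of Lemma 2:** We have $e\cdot y^0\le m$. By (11),
$$|R(\zeta^0)|\le\sqrt{20k}\,t^0+\sqrt{17}\,m\le5m .$$
Write $P=P(\zeta)$. Differentiating the first formula of (11) and using (10), we find
$$
\begin{aligned}
\nabla P(\zeta)\cdot\zeta^0&\le2\,|R(\zeta)|\,|R(\zeta^0)|+2\big(\max_jy_j\big)\,e\cdot y^0\\
&\le10m\sqrt P+2m\big(4t+14\sqrt P\big)\\
&=8mt+38m\sqrt P\\
&\le8mt+P+361m^2 .
\end{aligned}
$$
Since $P$ is a quadratic form, $\nabla P(\zeta)\cdot\zeta=2P$. Subtraction gives the lemma. ☒
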